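# Sequential Matrix Completion and the Failure of the Degrees-of-Freedom Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential matrix completion, a learner selects $T$ distinct entries of an unknown $n\times n$ matrix of rank $r$ and collects a noisy copy of each as its reward. Counting parameters suggests a regret of order $\sqrt{nT}$, up to factors in $r$ and $\log n$. Whether this rate is attainable has been open, and the known guarantee grows like $T^{2/3}$. We show that the rate is not attainable. For binary rewards and incoherent matrices of constant rank, there are horizons at which every policy has regret $n^{\Omega(1/\log\log n)}\sqrt{nT}$. For rank $O(\log n)$, the excess factor is a power of $n$. The proof hides a rank-one signal among tied entries, and shows that an adaptive policy cannot detect it without reading many four-cycles of its support. We also improve the upper bound, with a policy whose regret is $\mathrm{poly}(r,\log n)\,n^{2/5}T^{3/5}$ on every bounded matrix of rank $r$, regardless of coherence and conditioning.

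## 1 Introduction

In many sequential decision problems an action is a pair, and each pair can be used only once. A user is recommended a given book once, and a laboratory gains nothing from discovering the same reaction twice. The learner must therefore predict the rewards of pairs it has never tried. A standard way to make this possible is to assume that the mean rewards form a matrix of low rank. An $n\times n$ matrix of rank $r$ has about $2rn$ degrees of freedom, so $T$ observations should determine a typical entry to accuracy $\sqrt{rn/T}$. This suggests a regret of order $\sqrt{rnT}$, which we call the *degrees-of-freedom rate*.

In this work, we show that no policy attains this rate, even up to logarithmic factors and an arbitrary function of the rank. Two difficulties arise when entries cannot be repeated. The first concerns *detection*. A small deviation of a single entry cannot be measured, so a weak signal must be found through correlations between entries. The entries that are cheap to try may be arranged so that few such correlations are visible. The second concerns *estimation*. Sampling the whole matrix avoids the first difficulty, but it pays a constant regret per sample and leads to the rate $T^{2/3}$. We turn the first difficulty into a lower bound. We reduce the second by sampling freely in only a small part of the matrix, and extending the estimate through entries that are nearly optimal.

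### 1.1 Related Work

Marsden and Bacallado (2017) study sequential matrix completion in a Bayesian model, using Thompson Sampling and Information Directed Sampling. They leave open regret bounds that scale optimally with the degrees of freedom. Xu et al. (2022) formulate the version considered here, in which each entry can be selected once, under the name *low-rank matrix discovery*. Under an additional assumption on the matrix, they prove a Bayesian regret bound of order $n^{1/3}T^{2/3}$, up to factors in the rank, the parameters of that assumption, and logarithms. To our knowledge this is the best known bound for general rank.

Better guarantees are known under cluster structure. Giraud et al. (2019) obtain square-root regret for pair matching in a stochastic block model with two communities. Bresler et al. (2014) and Pal et al. (2023) study clustered users with no or few repetitions. A different line of work allows unlimited repetitions and lets the environment choose the row (Jain and Pal, 2023; Lee et al., 2023; Jedra et al., 2024). Our lower bound does not apply to that model.

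Our proofs borrow several ideas. Hiding one of many edge-disjoint induced subgraphs is familiar from the graphs of Ruzsa and Szemerédi (1978) and their use in streaming lower bounds (Goel et al., 2012). Our subgraphs come from uniquely intersecting sets, as in the communication complexity of disjointness (Razborov, 1992). Adaptive query bounds for planted subgraphs of the complete graph are given by Rácz and Schiffer (2020) and Huleihel et al. (2024). The expansion of a likelihood ratio in even subgraphs is the high-temperature expansion for spin glasses (Aizenman et al., 1987). Our upper bound uses barycentric spanners (Awerbuch and Kleinberg, 2008) and random rectangles of many shapes, as in the rank test of Balcan et al. (2019). Krishnamurthy and Singh (2014) use adaptivity to weaken incoherence assumptions in matrix completion.

### 1.2 Contributions

We answer the question of the degrees-of-freedom rate in the negative, and improve the best known upper bound.

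- In Section 3, we show that the ability of an adaptive policy to detect a rank-one sign pattern is controlled by the Schatten 4-norm of the set of entries it reads. This gives a general regret lower bound in terms of a *tie pattern*.
- In Section 4, we construct tie patterns of constant rank. Theorem 6 rules out every bound of the form $\psi(r)\,\mathrm{polylog}(n)\sqrt{nT}$, for any function $\psi$. It holds for incoherent matrices, and for Bayesian regret under a known prior.
- In Sections 5 and 6, we give a policy with regret $\mathrm{poly}(r,\log n)\,n^{2/5}T^{3/5}$ on all bounded matrices of rank $r$ (Theorem 10).

The two bounds do not match, and the exact minimax exponent remains open.

## 2 Problem Statement

Let $n\ge3$, and let $M\in[-1,1]^{n\times n}$ have rank at most $r$. The rewards are $Y=M+E$, where the entries of $E$ are independent, centered and 1-subgaussian. This includes *binary rewards*, for which $Y_{ij}\in\{-1,1\}$.

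A policy knows $n$, $r$ and the horizon $T\le n^2$. In round $t$ it selects an entry $e_t$ that it has not selected before, and observes $Y_{e_t}$. We say that it *reads* $e_t$. Writing $M(D)=\sum_{e\in D}M_e$, the regret is

$$R_T=\max_{|D|=T}M(D)-\sum_{t=1}^T M_{e_t}\ \ge 0 .$$

The minimax regret $\mathcal R(n,r,T)$ is the infimum over randomized policies of the supremum of $\mathbb E R_T$ over matrices and noise distributions.

The *coherence* of $M$ is the largest value of $n\|x\|_\infty^2/\|x\|_2^2$ over nonzero $x$ in its row or column space. We identify a set $F$ of entries with a bipartite graph and with its indicator matrix. Its Schatten 4-norm is

$$\|F\|_4=\big(\operatorname{tr}\,(FF^\top)^2\big)^{1/4}\le |F|^{1/2}.$$

Thus $\|F\|_4^4$ counts the four-cycles of $F$, including degenerate ones. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

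**Example 1 (A hidden block).** The following calculation is only for intuition. Let $M$ vanish outside an unknown $2\sqrt T\times2\sqrt T$ block, on which $M_{ij}=\varepsilon\sigma_i\sigma'_j$ for random signs $\sigma_i,\sigma'_j$. A single binary reward is then a fair coin, but the product of the rewards around a four-cycle in the block has mean $\varepsilon^4$. A random square of $T$ entries meets about $T/n$ rows and columns of the block, so it detects the block when $\varepsilon\gg\sqrt{n/T}$. Missing a weaker block costs about $\varepsilon T\le\sqrt{nT}$, in agreement with the parameter count. However, this strategy needs every entry of the square to be free of cost. Our construction takes that freedom away.

## 3 A Framework for Lower Bounds

Throughout this section, rewards are binary and $\eta=(200\log n)^{-2}$. We first show that adaptivity does little to help with detection.

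**Lemma 1 (Adaptive detection).** *Let $\mu\in[-\frac12,\frac12]^{n\times n}$, $A,B\subset[n]$ and $0<\varepsilon\le\frac12$. Under $\mathbb P_0$, let the mean rewards be $\mu$. Under $\mathbb P_1$, draw independent uniform signs $\sigma_i,\sigma'_j$, and add $\varepsilon\sigma_i\sigma'_j$ to $\mu_{ij}$ for all $(i,j)\in A\times B$. Consider a policy with a stopping rule such that, whatever the rewards, the set $F$ of entries it reads in $A\times B$ satisfies*

$$\varepsilon^2\|F\|_4\le\eta .$$

*Then the laws of its history under $\mathbb P_0$ and $\mathbb P_1$ have total variation distance at most $1/100$.*

We outline the proof and give the details in Appendix A. The likelihood ratio is a sum over the subgraphs of $F$ in which all degrees are even. For a fixed $F$ the terms are orthogonal, but this fails when $F$ depends on the rewards. We recover square-root cancellation by induction on the number of edges, at the cost of one logarithm per edge.

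Next we describe the matrices in which the signal is hidden. Let $\mathcal H$ be the bipartite graph with rows $i_a,i'_a$ and columns $j_a,j'_a$ for $a\in[4]$, and with edges

$$i_aj_a,\qquad i'_aj'_a,\qquad i_aj'_b,\qquad i'_bj_a\qquad(a,b\in[4]).$$

It has 16 vertices and 40 edges. The *density of $\mathcal H$* in a graph on $A\times B$ is the probability that all 40 edges are present when the rows and columns of $\mathcal H$ are mapped independently and uniformly to $A$ and $B$.

**Definition 2 (Tie pattern).** *A tie pattern with parameters $(K,N,p,W,g)$, where $W\ge1$ and $0<g\le 1$, consists of a matrix $G\in[0,1]^{n\times n}$ with zero set $\Omega$, and $K$ rectangles $A_z\times B_z$ with $|A_z|=|B_z|=N$, such that:*

1. *Every nonzero entry of $G$ is at least $g$.*
2. *The sets $\Omega_z=\Omega\cap(A_z\times B_z)$ are pairwise disjoint, and each has $pN^2$ elements.*
3. *The density of $\mathcal H$ in each $\Omega_z$ is at most $W^{16}p^{40}$.*

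The last condition prevents a policy from concentrating its reads on a dense part of $\Omega_z$.

**Lemma 3.** *If $F\subset\Omega_z$ and $|F|\le\beta pN^2$, then $\|F\|_4\le W^{1/4}\beta^{3/8}pN$.*

*Proof.* We use the convexity argument behind grid norms (see Kelley et al., 2024). Assume that $F$ is nonempty. Call $(i,j),(i',j')\in\Omega_z$ *related* if $(i,j')$ and $(i',j)$ also lie in $\Omega_z$. Let $x$ be the fraction of related pairs in $F\times F$, so that $\|F\|_4^4\le x|F|^2$.

By two applications of Jensen's inequality, at least $x^{16}|F|^8$ tuples $(e_1,\dots,e_4,e'_1,\dots,e'_4)\in F^8$ have every $e_a$ related to every $e'_b$. Each such tuple is a homomorphism from $\mathcal H$ to $\Omega_z$. Hence $x^{16}|F|^8\le W^{16}p^{40}N^{16}$, and

$$\|F\|_4^4\le Wp^{5/2}N|F|^{3/2}\le W\beta^{3/2}(pN)^4. \qquad\square$$

**Theorem 4 (Regret from a tie pattern).** *Take a tie pattern with $K\ge200$ and $N\ge K^5g^{-2}p^{-3}$, and let $25\le T\le pN^2/4$. Let $A_z^+\times B_z^+$ be any rectangles whose intersections with $\Omega$ are the sets $\Omega_z$. Define*

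$$\Gamma=W^{1/4}(25/K)^{3/8}pN,\qquad \varepsilon^2=\frac{\eta}{2\Gamma}.$$

*Draw $z$ and the signs $\sigma_i,\sigma'_j$ independently and uniformly, and set*

$$M_{ij}=-\tfrac12G_{ij}+\varepsilon\sigma_i\sigma'_j\,\mathbf 1\{(i,j)\in A_z^+\times B_z^+\}.$$

*Then every policy has $R_T\ge\varepsilon T/2$ with probability at least $0.9$.*

*Proof.* Since $\Gamma\ge pN/K$, the assumption on $N$ gives $\varepsilon\le\Gamma^{-1/2}\le gp/K^2$. Consequently $\varepsilon\le g/4$ and $2\varepsilon T/g\le\Gamma^2$. In particular, $M\in[-1,1]^{n\times n}$.

The products $\sigma_i\sigma'_j$ are pairwise independent. By Chebyshev's inequality, at least $pN^2/4\ge T$ entries of $\Omega_z$ have mean $\varepsilon$, except with probability $4/(pN^2)\le1/25$. Entries of $\Omega\setminus\Omega_z$ have mean zero, and entries outside $\Omega$ have mean at most $-g/4$. Suppose the policy reads $T_z$ entries of $\Omega_z$ and $T_{\rm off}$ entries outside $\Omega$. Outside the exceptional event,

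$$R_T\ge\varepsilon(T-T_z)+\tfrac g4T_{\rm off}.\tag{1}$$

For each $z$, stop the policy just before a read that would take its count in $\Omega_z$ above $100T/K$, or its count outside $\Omega$ above $2\varepsilon T/g$. Let $\mathcal E_z$ be the event that it is stopped for the first reason. Off $\mathcal E_z$, the unstopped policy has $T_z\le T/2$ or $T_{\rm off}>2\varepsilon T/g$. In both cases the right side of (1) is at least $\varepsilon T/2$.

Let $\mathbb P_0$ have mean rewards $-G/2$. The sets $\Omega_z$ are disjoint, so on any run of the unstopped policy at most $K/100$ of the events $\mathcal E_z$ occur. Hence the average of $\mathbb P_0(\mathcal E_z)$ over $z$ is at most $1/100$.

The reads of the stopped policy in $A_z^+\times B_z^+$ split into two parts. The part in $\Omega_z$ has Schatten 4-norm at most $\Gamma$, by Lemma 3 with $\beta=25/K$. The part outside $\Omega$ has norm at most $(2\varepsilon T/g)^{1/2}\le\Gamma$. By the triangle inequality, Lemma 1 applies. So planting the signal at $z$ raises the probability of $\mathcal E_z$ by at most $1/100$. The total failure probability is at most $0.04+0.01+0.01$. $\square$

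## 4 Tie Patterns of Constant Rank

To use Theorem 4, we need many large rectangles that share no ties. Fix an integer $q$ with $q^{1/8}\ge5e^{25}$, and let $k\ge2$.

**Uniquely intersecting sets.** A *type* is a tuple $a=(a_1,\dots,a_k)$ of subsets of $[q^3]$. Each word in $[q]^{k\times q^3}$ determines a type through the positions of the letter 1. For a uniform word, every element lies in every $a_l$ independently with probability $1/q$. Write $a\sim b$ if $|a_l\cap b_l|=1$ for all $l$.

Label the rows and columns by words. For $z\in[q^3]^k$, let $A_z$ and $B_z$ consist of the rows and columns whose type contains $z_l$ in its $l$-th set for every $l$. There are $K=q^{3k}$ rectangles, and each contains a fraction $q^{-k}$ of the rows and of the columns. A pair with $a\sim b$ lies in exactly one of them.

Inside $A_z\times B_z$, we have $a\sim b$ exactly when the types share none of the other $k(q^3-1)$ positions. This has probability

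$$p_1=(1-q^{-2})^{k(q^3-1)}.$$

Now assign independent types to the vertices of $\mathcal H$, and fix one of these positions. Two distinct edges cover at least three vertices. By Bonferroni's inequality, the probability that no edge has the position at both ends is at most

$$1-40q^{-2}+\tbinom{40}{2}q^{-3}\le(1-q^{-2})^{40}(1+1560q^{-3}).$$

The positions are independent, so inside $A_z\times B_z$,

$$\mathbb P(a\sim b\text{ on all edges of }\mathcal H)\le e^{1560k}p_1^{40}.\tag{2}$$

**A pattern of logarithmic rank.** Set $G^0(a,b)=\frac1k\sum_l\mathbf 1\{|a_l\cap b_l|\ne1\}$. Each summand has rank at most $2^{q^3}$. This is a tie pattern of rank $O(k)$ with

$$p=p_1,\qquad g=1/k,\qquad W=e^{98k}.$$

**A pattern of constant rank.** We encode the relation $\sim$ by divisibility. Assign the first $k2^{q^3}$ primes $\pi(l,s)$ to the pairs with $l\in[k]$ and $s\subset[q^3]$. Fix an integer constant $C_0$ such that $L=k^{C_0k}$ is at least their product for all $k\ge2$. Define

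$$\varphi(a,b)=\Big(\prod_{l}\pi(l,a_l)\Big)^{-1}\ \prod_l\ \prod_{s:\,|s\cap b_l|=1}\pi(l,s).$$

The matrix $\varphi$ has rank one. Its entries lie in $(0,L]$ and have denominators at most $L$. Moreover, $\varphi(a,b)$ is an integer if and only if $a\sim b$.

Let $U=241L^2$. A label now consists of a word, a vector in $[L]^{240}$ and a number in $[U]$. The rectangles are defined by the words as before. For a row with data $(a,x,u)$ and a column with data $(b,y,u')$, set

$$G^0=U^{-2}\big(\langle x,y\rangle+\varphi(a,b)-u\big)^2 .$$

This is the entrywise square of a matrix of rank at most 242, so its rank is at most $\binom{243}2=29403$. Its entries lie in $[0,1]$, and the nonzero ones are at least $(UL)^{-2}$. A zero requires $a\sim b$. Conversely, if $a\sim b$, then for any $x$ and $y$ exactly one $u\in[U]$ gives a zero. The next lemma, proved in Appendix B, shows that the new equation creates few additional copies of $\mathcal H$.

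**Lemma 5.** *Attach independent uniform vectors $x_i,y_j\in[L]^{240}$ to the rows and columns of $\mathcal H$. For any integers $m_{ij}$,*

$$\mathbb P\big(\langle x_i,y_j\rangle=m_{ij}\text{ on all edges of }\mathcal H\big)\le\big(CL^{-2}\log^2L\big)^{40}.$$

We apply the lemma conditionally on the words and the numbers $u$, and combine it with (2). This shows that $G^0$ is a tie pattern with

$$p=p_1/U,\qquad g=(UL)^{-2},\qquad W=e^{98k}(C\log L)^5 .$$

For both patterns and $T$ of order $pN^2$, Theorem 4 makes the ratio of the squared regret to $nT$ about $K^{3/8}q^{-k}W^{-1/4}$. By the choice of $q$, this grows exponentially in $k$. Appendix B chooses $k$ and pads the matrix to make it incoherent, which gives our main result.

**Theorem 6 (Lower bound).** *There are absolute constants $c,C,\gamma_0>0$ such that for every $\gamma\in(0,\gamma_0]$, all sufficiently large $n$, and $T=\lfloor n^{2-\gamma}\rfloor$,*

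$$\mathcal R(n,30000,T)\ge n^{c\gamma/\log\log n}\sqrt{nT},\qquad \mathcal R(n,\lceil C\log n\rceil,T)\ge n^{c\gamma}\sqrt{nT}.$$

*Both bounds hold for the Bayesian regret with binary rewards, under a known prior supported on matrices of coherence at most $Cr^3$, where $r$ is the stated rank bound.*

We have not optimized the constants, and the resulting $c$ and $\gamma_0$ are very small.

## 5 Estimation on a Set of Candidate Entries

We turn to the upper bound. From now on, $a\lesssim b$ means $a\le C(r\log n)^Cb$. For an array $P$, a set of indices $D$ and a threshold $\theta\ge0$, define the *excess error*

$$X_\theta(P;D)=\sum_{e\in D}(|P_e|-\theta)_+ .$$

We omit $D$ when it is the whole index set. The excess error decreases in $\theta$, and

$$X_{\theta+\theta'}(P+P')\le X_\theta(P)+X_{\theta'}(P'),\qquad X_{|\lambda|\theta}(\lambda P)=|\lambda|X_\theta(P).$$

All thresholds used by our procedures are deterministic and computable from the parameters. If a procedure asks for an entry that was read earlier, we look up its value at no cost.

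Fix an accuracy $\varepsilon\in(0,1]$ and a tolerance $S$ with

$$S\ge C_1\,rn\log(n)/\varepsilon,\tag{3}$$

where $C_1$ is a large absolute constant. Give each row an independent uniform *mark* in $[0,1]$. Rows with mark at most $1/2$ are *training rows*, and the others are *target rows*. The first lemma uses the training rows to construct column features in which all rows are nearly linear.

**Lemma 7 (Features).** *There is a procedure that reads $\lesssim n^2/(S\varepsilon^3)$ entries and specifies vectors $f_1,\dots,f_n\in[-1,1]^d$, with $d\lesssim1$, such that:*

1. *The vectors depend only on the marks, the internal randomness and the rewards in the training rows. Any one of them can be computed by reading $\lesssim\varepsilon^{-2}$ further entries.*
2. *For some $\theta\lesssim\varepsilon$, with probability $1-O(n^{-4})$ there are $c_1,\dots,c_n\in[-r,r]^d$ with $X_\theta\big((M_{ij}-c_i^\top f_j)_{ij}\big)\lesssim S$.*

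The second lemma performs linear regression without repeating an observation.

**Lemma 8 (Regression).** *Let $D$ be a fixed set of at most $n$ entries, with known features $\phi_e\in\mathbb R^d$ and $d\lesssim1$. By reading $\lesssim\varepsilon^{-2}$ entries of $D$, one can compute $\hat y\in\mathbb R^D$ such that for every fixed $v\in\mathbb R^d$ and $\theta\ge0$,*

$$\mathbb E\,X_{\theta'}(\hat y-M;D)\lesssim X_\theta\big((M_e-v^\top\phi_e)_e;D\big)+1/\varepsilon,\qquad \theta'=(d+1)\theta+C\varepsilon\sqrt{d\log n}.$$

Both lemmas are proved in Appendix C. Computing every $f_j$ would take about $n/\varepsilon^2$ reads of arbitrary quality. Instead, we compute the features of a small sample of columns, and reach the remaining entries by two regressions inside a set of candidates.

**Theorem 9 (Completion on a candidate set).** *Suppose a policy has read some entries, and let $\Omega$ be a set of unread entries determined by its history. Assume (3). There is a procedure that reads $\lesssim n/\varepsilon^2$ entries of $\Omega$ and $\lesssim n^2/(S\varepsilon^3)$ further entries, and returns $\hat M\in[-1,1]^{n\times n}$ with*

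$$\mathbb E\,X_\theta(\hat M-M;\Omega')\lesssim S$$

*for some $\theta\lesssim\varepsilon$. Here $\Omega'$ consists of the entries of $\Omega$ that are still unread.*

*Proof.* We describe the estimate on the target rows. The training rows are covered by a second run, in which each mark is replaced by one minus itself. Neither run uses the output or the record of reads of the other, so the same analysis applies to both.

Apply Lemma 7. Condition on the earlier history, the marks, the randomness of that procedure, and all rewards in the training rows. This fixes $\Omega$ and the $f_j$. The entries of $\Omega$ in target rows remain independent with their original laws. Since the final estimate is clipped to $[-1,1]$, events of probability $O(n^{-4})$ are negligible. We may therefore assume that the second conclusion of Lemma 7 holds, with threshold $\theta_0$. Write $\zeta_{ij}=M_{ij}-c_i^\top f_j$ and $\Omega_i=\{j:(i,j)\in\Omega\}$.

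Include each column in a set $J$ independently with probability $\beta=n/(S\varepsilon)\le1$, and compute $f_j$ for $j\in J$. We may assume $S\le n^2$, since otherwise $\hat M=0$ suffices. Then $\beta n\ge1$. We abort and return zero in the negligible event that $|J|>C\beta n\log n$. So this step reads $\lesssim n^2/(S\varepsilon^3)$ entries.

For each target row $i$, apply Lemma 8 to its entries in the columns $\Omega_i\cap J$, with features $f_j$. Let $\hat y$ be the result, and put $\theta_1=\theta_0+\theta_0'$, where $\theta_0'$ is the threshold that the lemma associates with $\theta_0$. Choose $\hat c_i$ to minimize $X_{\theta_1}\big((\hat y_j-v^\top f_j)_j;\Omega_i\cap J\big)$ over $v\in[-r,r]^d$. Define $\Delta_{ij}=(\hat c_i-c_i)^\top f_j$. Comparing $\hat c_i$ with $c_i$ gives

$$X_{2\theta_1}(\Delta_i;\Omega_i\cap J)\le2X_{\theta_0'}(\hat y-M_i;\Omega_i\cap J)+2X_{\theta_0}(\zeta_i;\Omega_i\cap J).$$

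The expectation of the right side is $\lesssim\beta X_{\theta_0}(\zeta_i)+1/\varepsilon$. The vector $\Delta_i$ lies in a fixed subspace of dimension at most $d$, and its entries are bounded by $2rd$. So the sampling inequality (Lemma 14) yields

$$\mathbb E\,X_{2\theta_1}(\Delta_i;\Omega_i)\lesssim X_{\theta_0}(\zeta_i)+\frac1{\beta\varepsilon}=X_{\theta_0}(\zeta_i)+\frac Sn .$$

Summing over the target rows, with $\theta_2=\theta_0+2\theta_1\lesssim\varepsilon$, we obtain

$$\mathbb E\sum_{i\text{ target}}X_{\theta_2}\big((M_{ij}-\hat c_i^\top f_j)_j;\Omega_i\big)\lesssim S.\tag{4}$$

Finally, condition also on $J$ and on the row regressions. For each column $j$, apply Lemma 8 to those of its entries in $\Omega$ that lie in target rows and have not been read in this run. The features are the $\hat c_i$, and we compare with $v=f_j$, which the procedure does not need to know. By (4), the expected excess error over all columns is $\lesssim S+n/\varepsilon\lesssim S$, at a threshold $\lesssim\varepsilon$. The two rounds of regression read $\lesssim n/\varepsilon^2$ entries, all in $\Omega$. $\square$

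## 6 Regret Bounds for Sequential Matrix Completion

Our policy applies Theorem 9 twice. The first application finds the entries that are close to the boundary of the optimal set, and the second ranks them.

**Theorem 10 (Upper bound).** *For all $n\ge3$, $r\ge1$ and $T\le n^2$,*

$$\mathcal R(n,r,T)\le C(r\log n)^C\,n^{2/5}T^{3/5}.$$

*Proof.* Let $\tau=T/n$ and $S=n\tau^{3/5}$. We may assume that $\tau$ exceeds a sufficiently large fixed power of $2r\log n$, since otherwise $R_T\le2T\lesssim S$. Then (3) holds for both $\varepsilon_1=\tau^{-1/5}$ and $\varepsilon_2=\tau^{-2/5}$.

Apply Theorem 9 to all entries with accuracy $\varepsilon_1$. This gives an estimate $\hat M$ and a threshold $\theta_1\lesssim\varepsilon_1$. It reads $\lesssim n\tau^{2/5}$ entries, which is fewer than $T$, and each adds at most 2 to the regret. It remains to compete with the best $T'$ entries of the unread set $V$, where $T'$ is the number of rounds left.

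On $V$, let $M'$ be $M$ clipped to $[\hat M-\theta_1,\hat M+\theta_1]$. Then $\mathbb E\sum_V|M-M'|\lesssim S$, so it suffices to bound the regret for $M'$. Let $\lambda$ be the $T'$-th largest value of $\hat M$ on $V$, and define

$$V_+=\{e\in V:\hat M_e>\lambda+2\theta_1\},\qquad\Omega=\{e\in V:|\hat M_e-\lambda|\le2\theta_1\}.$$

The $T'$-th largest value of $M'$ is within $\theta_1$ of $\lambda$. Hence an optimal set for $M'$ has the form $V_+\cup D^*$, where $D^*\subset\Omega$ has the known size $T''=T'-|V_+|$. Any two values of $M'$ on $\Omega$ differ by at most $6\theta_1$.

Let $Q\lesssim n\tau^{4/5}$ bound the total number of reads in Theorem 9 at accuracy $\varepsilon_2$. If $T''\le Q$, the policy reads $V_+$ and any $T''$ entries of $\Omega$. This loses at most $6\theta_1Q\lesssim S$.

Otherwise, it applies Theorem 9 to $\Omega$ with accuracy $\varepsilon_2$, and obtains an estimate $\tilde M$ and a threshold $\theta_2\lesssim\varepsilon_2$. It then reads the rest of $V_+$. It fills the remaining rounds with the set $\hat D$ of unread entries of $\Omega$ on which $\tilde M$ is largest.

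Every read of the second application outside $V_+$ reduces $|\hat D|$ by one. So $D^*$ contains a set $D'$ of $|\hat D|$ entries that this application did not read. Since $\tilde M(\hat D)\ge\tilde M(D')$,

$$M'(D')-M'(\hat D)\le2T\theta_2+X_{\theta_2}(\tilde M-M;\Omega')+\sum_V|M-M'| ,$$

and the right side has expectation $\lesssim S$. Match $D^*\setminus D'$ with the reads of the second application outside $V_+$. Those in $\Omega$ lose at most $6\theta_1Q\lesssim S$ in total. The others number $\lesssim n^2/(S\varepsilon_2^3)=S$, and each loses at most 2. $\square$

**Corollary 11.** *Let $a^*$ be the infimum of the exponents $a$ for which $\mathcal R(n,r,T)\le\mathrm{poly}(r,\log n)\,n^{1-a}T^a$ holds for all $r$ and all $n\le T\le n^2$. Then $1/2<a^*\le3/5$.*

*Proof.* The upper bound is Theorem 10. Since $1\le T/n\le n$, the second bound of Theorem 6 forces $a^*\ge1/2+c\gamma_0$. $\square$

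## 7 Conclusion and Future Work

We showed that the regret of sequential matrix completion is not governed by the number of parameters alone. It also depends on how the nearly tied entries are arranged, and constant rank already permits arrangements that defeat the rate $\sqrt{nT}$. We also lowered the exponent of the horizon from $2/3$ to $3/5$, without regularity assumptions on the matrix.

Several questions remain, starting with the value of $a^*$. Our hard instances are ill-conditioned and have horizons close to $n^2$, and we do not know whether the excess factor can be a power of $n$ at constant rank. They also use binary rewards. With Gaussian noise of known variance, a squared reward carries information about the size of its mean, and Lemma 1 does not cover this case. Finally, our policy solves a rank-constrained feasibility problem, and we make no claim that it is computationally efficient.

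## Appendix A. Proof of Lemma 1

All expectations and $L^\kappa$ norms in this appendix are taken under $\mathbb P_0$.

**Step 1) Expanding the likelihood ratio.** Let $\xi_e=Y_e/(1+\mu_eY_e)$, so that $\mathbb E\xi_e=0$ and $|\xi_e|\le2$. Given the signs, reading $(i,j)\in A\times B$ multiplies the likelihood ratio by $1+\varepsilon\sigma_i\sigma'_j\xi_{ij}$. Other reads leave it unchanged.

Let $F_t$ be the set of entries of $A\times B$ read by time $t$. For a set $V$ of vertices, let $\mathcal F_{V,\ell}(t)$ be the family of $\ell$-edge subsets of $F_t$ whose vertices of odd degree are exactly $V$. Define

$$N_{V,\ell}(t)=|\mathcal F_{V,\ell}(t)|,\qquad Z_{V,\ell}(t)=\sum_{F'\in\mathcal F_{V,\ell}(t)}\ \prod_{e\in F'}\xi_e .$$

We omit $t$ at the stopping time. Averaging over the signs removes every subgraph with a vertex of odd degree. So the likelihood ratio of the history is

$$\Lambda=1+\sum_{\ell\ge4}\varepsilon^\ell Z_{\emptyset,\ell}.$$

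**Step 2) Counting even subgraphs.** Let $\Gamma_0=\eta/\varepsilon^2$, so that $\|F\|_4\le\Gamma_0$. For $m\ge2$, the number of cycles of length $2m$ in $F$ is at most $\operatorname{tr}(FF^\top)^m\le\Gamma_0^{2m}$. Every even subgraph is a union of edge-disjoint cycles. With $x=1/(2\Gamma_0)$, we get

$$\sum_\ell N_{\emptyset,\ell}\,x^\ell\le\prod_{\text{cycles }O}(1+x^{|O|})\le\exp\Big(\sum_{m\ge2}4^{-m}\Big)\le2 .$$

Hence $N_{\emptyset,\ell}\le2(2\Gamma_0)^\ell$ on every run.

**Step 3) Cancellation under adaptive sampling.** With the convention $0/0=0$, let

$$\rho_{V,\ell}=\max_t\frac{|Z_{V,\ell}(t)|}{\sqrt{N_{V,\ell}(t)}},\qquad\kappa=5\log n,\qquad b_\ell=\max_V\|\rho_{V,\ell}\|_{L^\kappa}.$$

We claim that $b_\ell\le(40\log n)^\ell$. Clearly $b_0=1$. Fix $V$ and $\ell\ge1$, and regard an entry as the set of its two endpoints. If $e\in A\times B$ is read at time $t$, the increments are

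$$\Delta Z_{V,\ell}(t)=\xi_eZ_{V\triangle e,\ell-1}(t-1),\qquad\Delta N_{V,\ell}(t)=N_{V\triangle e,\ell-1}(t-1).$$

Otherwise both increments vanish. The entry $e$ is new and is chosen before its reward is seen. So $Z_{V,\ell}$ is a martingale and $N_{V,\ell}$ is predictable, where we include the policy's internal randomness in the initial $\sigma$-algebra. Let $\bar\rho=\max_e\rho_{V\triangle e,\ell-1}$, which is a maximum of at most $n^2$ terms. Then

$$(\Delta Z_{V,\ell}(t))^2\le4\bar\rho^2\,\Delta N_{V,\ell}(t),\qquad\|\bar\rho\|_{L^\kappa}\le n^{2/\kappa}b_{\ell-1}.$$

For $m=0,\dots,n^2$, consider the martingale

$$Z^{(m)}(t)=\sum_{s\le t}\Delta Z_{V,\ell}(s)\,\mathbf 1\{N_{V,\ell}(s)\le2^m\}.$$

Its squared increments sum to at most $4\bar\rho^22^m$. By Lemma 12(a),

$$\big\|\max_t|Z^{(m)}(t)|\big\|_{L^\kappa}\le2\kappa\,2^{m/2}\|\bar\rho\|_{L^\kappa}.$$

If $N_{V,\ell}(t)\ge1$, then $2^{m-1}<N_{V,\ell}(t)\le2^m$ for one of these $m$, and in that case $Z_{V,\ell}(t)=Z^{(m)}(t)$. Summing $\kappa$-th powers over $m$ gives

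$$\|\rho_{V,\ell}\|_{L^\kappa}\le2\sqrt2\,\kappa\big((n^2+1)n^2\big)^{1/\kappa}b_{\ell-1}\le40\log(n)\,b_{\ell-1},$$

because $(n^2+1)n^2\le n^5$. This proves the claim.

**Step 4) Summing the series.** By the previous steps,

$$\mathbb E|\Lambda-1|\le\sum_{\ell\ge4}\varepsilon^\ell b_\ell\sqrt{2(2\Gamma_0)^\ell}\le\sqrt2\sum_{\ell\ge4}\big(40\log(n)\sqrt{2\eta}\big)^\ell=\sqrt2\sum_{\ell\ge4}\Big(\frac{\sqrt2}5\Big)^\ell<0.02 .$$

The total variation distance is half of the left side. $\square$

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 5

We use the circle method. Write $\mathrm e(x)=\exp(2\pi\mathrm ix)$. Let $\omega(\theta)\le1$ be the operator norm of the matrix $L^{-1}(\mathrm e(\theta xy))_{x,y\in[L]}$.

Take one Fourier variable $\theta_{ij}$ for each edge of $\mathcal H$. Since the 240 coordinates are independent, the probability in the lemma is at most $\int_{[0,1]^{40}}|\chi|^{240}$, where

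$$\chi=\mathbb E\,\mathrm e\Big(\sum_{ij}\theta_{ij}x_iy_j\Big)$$

for independent uniform scalars $x_i,y_j\in[L]$. Fix an edge $ij$ and condition on all other scalars. The phase is then $\theta_{ij}x_iy_j$ plus a function of $x_i$ plus a function of $y_j$. Hence $|\chi|\le\omega(\theta_{ij})$. This holds for all 40 edges, so the probability is at most $(\int_0^1\omega^6)^{40}$.

Suppose that $|\theta-a/b|\le b^{-2}$ for a reduced fraction with $b\le L^2$. Bounding the norm of the Gram matrix by its largest absolute row sum, and then using Lemma 12(b), gives

$$\omega(\theta)^2\le\frac1L+\frac2{L^2}\sum_{h=1}^L\min\big(L,\|h\theta\|_{\mathbb R/\mathbb Z}^{-1}\big)\le C\Big(\frac1b+\frac1L+\frac b{L^2}\Big)\log L .$$

Let $1\le v\le L$. By Dirichlet's approximation theorem, every $\theta$ has a reduced fraction $a/b$ with $b\le L^2/v$ and $|\theta-a/b|\le v/(bL^2)$. If $b>v$, then $\omega(\theta)^2\le C\log(L)/v$. The set of $\theta$ that have such a fraction with $b\le v$ has measure at most $2v^2/L^2$.

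Thus the set where $\omega^2>C\log(L)/v$ has measure at most $2v^2/L^2$. This also holds trivially for $v>L$. So for $s\in(0,1]$, the set where $\omega^2>s$ has measure at most $C\log^2(L)/(sL)^2$. Integrating against $3s^2\,ds$ gives $\int_0^1\omega^6\le CL^{-2}\log^2L$. $\square$

### B.2 Proof of Theorem 6

We use the pattern of constant rank for the first bound, and the pattern of logarithmic rank for the second. Let $r$ be the corresponding rank bound in the theorem.

**Step 1) Choosing $k$.** Let $\Theta_k=q^{-2k}p$. In the two cases, $\log(1/\Theta_k)$ is of order $k\log k$ and $k$, respectively. In both cases $1<\Theta_k/\Theta_{k+1}\le k^C$. Let $k$ be the largest integer with $\Theta_k\ge64T/n^2$. For large $n$ we then have

$$k\ge c\gamma\frac{\log n}{\log\log n}\qquad\text{and}\qquad k\ge c\gamma\log n,\tag{5}$$

respectively, and $k\le C\log n$.

Let $m$ be the number of labels. Each of $m$, $K$, $1/g$ and $1/p$ is at most $\Theta_k^{-C}\le n^{C\gamma}$. For small $\gamma_0$, we can therefore repeat each label $\lfloor n/(2m)\rfloor$ times to obtain $n_0\in[n/4,n/2]$ *main* rows, and as many main columns. Repetition changes neither the rank of $G^0$ nor the parameters $K,p,W,g$, and now $N=q^{-k}n_0$.

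**Step 2) Padding.** Call the other rows and columns *spare*. Take a barycentric spanner (Lemma 13) of the rows of $G^0$ with an all-ones column appended. Let $\iota$ fix the main rows and distribute the spare rows as evenly as possible over this spanner. Define $\iota'$ for the columns in the same way, and set

$$G_{ij}=\tfrac13\big(G^0_{\iota(i),\iota'(j)}+\mathbf 1\{i\text{ spare}\}+\mathbf 1\{j\text{ spare}\}\big).$$

This has the same zero set as $G^0$, so it is a tie pattern with $g$ replaced by $g/3$. Let $A_z^+$ and $B_z^+$ be $A_z$ and $B_z$ together with all spare rows and columns. The matrix $M$ of Theorem 4 has rank at most $\operatorname{rank}(G^0)+3\le r$.

**Step 3) Bounding the coherence.** By Hoeffding's inequality, with probability $1-o(1)$ every member of either spanner has at least $n/(8r)$ spare copies of each sign. Assume this event. A vector in the column space of $M$ has the form

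$$x_i=y_{\iota(i)}+\lambda_1\mathbf 1\{i\text{ spare}\}+\lambda_2\sigma_i\mathbf 1\{i\in A_z^+\},$$

where $y$ lies in the span of the columns of $G^0$ and the all-ones vector. Normalize it so that $\|x\|_2^2=n$.

For each spanner row $s$, its spare copies show that $|y_s+\lambda_1\pm\lambda_2|\le\sqrt{8r}$. Hence $|\lambda_2|$ and $|y_s+\lambda_1|$ are at most $\sqrt{8r}$. The spanner property then gives $|y_i+\lambda_1|\le r\sqrt{8r}$ for every main row $i$. Some main row has $|x_i|\le2$, because $n_0\ge n/4$. So $|\lambda_1|\le Cr^{3/2}$, and therefore $\|x\|_\infty\le Cr^{3/2}$. The same argument applies to the row space, and the coherence is at most $Cr^3$.

**Step 4) Evaluating the bound.** For small $\gamma_0$ and large $n$, we have $K\ge200$, $T\ge25$ and $N\ge K^5(g/3)^{-2}p^{-3}$. Since $pN^2=\Theta_kn_0^2$, the choice of $k$ gives

$$k^{-C}\le\frac T{pN^2}\le\frac14 .$$

So Theorem 4 applies. Condition its prior on the event of Step 3. Under the conditioned prior, every policy has $R_T\ge\varepsilon T/2$ with probability at least $1/2$. Therefore

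$$\frac{(\mathbb ER_T)^2}{nT}\ge\frac{\varepsilon^2T}{16n}=\frac\eta{32}\cdot\frac T{pN^2}\cdot\frac Nn\cdot\frac{(K/25)^{3/8}}{W^{1/4}}\ge\frac{(q^{1/8}e^{-25})^k}{(\log n)^C}\ge\frac{5^k}{(\log n)^C}.$$

By (5), the right side exceeds $4^k$ for large $n$. Hence $\mathbb ER_T\ge2^k\sqrt{nT}$, and (5) gives both bounds. $\square$

## Appendix C. Proofs for Section 5

### C.1 Proof of Lemma 7

For $I\subset[n]$, let $\mathcal W_k(I)$ be the convex hull of the vectors supported on $I$ that have at most $k$ nonzero entries, each equal to $\pm1/k$. We call these vectors its *generators*.

**Step 1) A uniform bound on the noise.** There are at most $(2n+1)^{2k}$ pairs of generators $w,w'$ of $\mathcal W_k([n])$, and $w^\top Ew'$ is $(1/k)$-subgaussian for each pair. So with probability at least $1-n^{-5}$, for all $k\le n$,

$$|w^\top Ew'|\le\nu_k:=C\sqrt{\log(n)/k}\qquad\text{for all }w,w'\in\mathcal W_k([n]).\tag{6}$$

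We also use the following implication, for $\nu>0$:

$$|y^\top w'|\le\nu\ \text{ for all }w'\in\mathcal W_k(J)\quad\Longrightarrow\quad X_\nu(y;J)\le k\nu.\tag{7}$$

Indeed, any $k$ or fewer of the $|y_j|$ with $j\in J$ sum to at most $k\nu$. So fewer than $k$ of them exceed $\nu$, and these sum to at most $k\nu$.

**Step 2) The procedure.** Let $h=S/n$. For each power of two $a\in[h,n]$, define

$$\delta_a=\max(\varepsilon,h/a),\qquad k_a=\lceil\delta_a^{-2}\rceil,\qquad\alpha_a=\frac{2k_a+Cr\log n}a,\qquad\beta_a=\frac a{S\delta_a},$$

where $C$ is the constant of Lemma 14. Since $k_a\le2a/(\varepsilon h)$, assumption (3) gives $k_a\le n$, $\alpha_a\le1/2$ and $\beta_a\le1$.

Let $I_a$ consist of the rows with mark at most $\alpha_a$, all of which are training rows. Include each column in $J_a$ independently with probability $\beta_a$, and read $I_a\times J_a$. Both sets have expected size at least one. We abort and return zero features if a set exceeds $C\log n$ times its expected size, which has total probability $O(n^{-4})$. The number of reads for each $a$ is then

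$$\lesssim n^2\alpha_a\beta_a\lesssim\frac{n^2}{S\delta_a^3}\le\frac{n^2}{S\varepsilon^3}.$$

Find a matrix $\tilde M^a$ on $I_a\times J_a$ of rank at most $r$ such that

$$|w^\top(Y-\tilde M^a)w'|\le\nu_{k_a}\qquad\text{for all }w\in\mathcal W_{k_a}(I_a),\ w'\in\mathcal W_{k_a}(J_a).$$

Under (6), the restriction of $M$ is feasible. If no matrix is feasible, we abort.

Choose generators $w_{a,1},\dots,w_{a,r}$ of $\mathcal W_{k_a}(I_a)$ whose images under $w\mapsto w^\top\tilde M^a$ form a barycentric spanner of the images of all generators. We pad the list with zeros if needed. By convexity, the image of every $w\in\mathcal W_{k_a}(I_a)$ is a combination of these $r$ images with coefficients in $[-1,1]$.

The coordinates of $f_j$ are the numbers $(w_{a,s}^\top Y)_j$, clipped to $[-1,1]$. There are $O(r\log n)$ of them, and each needs at most $\lceil\varepsilon^{-2}\rceil$ reads. This proves the first claim.

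**Step 3) Representing a row by sampled rows.** Assume that (6) holds and that the procedure does not abort. Assume also that Lemma 14 holds for each $I_a$ with the column space of $M$, and for each $J_a$ with its row space. Together these events have probability $1-O(n^{-4})$.

Partition the rows of $M$ into layers $P_1,P_2,\dots$ by Lemma 13. For a power of two $a$, let *level $a$* be the union of the layers $P_b$ with $a\le b<2a$. It has at most $ra$ rows. The levels with $a<h$ contain at most $2rh$ rows in total. For these we take $c_i=0$, which contributes at most $2rS$ to the excess error.

Let $i$ be in a level $a\ge h$, and let $y$ be in the column space of $M$ with $y_i\ne0$. Each of $P_1,\dots,P_a$ contains a row $i'$ with $|y_{i'}|\ge|y_i|/r$. By Lemma 14 and the choice of $\alpha_a$, the set $I_a$ contains at least $k_a$ rows satisfying this inequality. Hence, for every $y$ in the column space,

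$$y_i\le r\max_{w\in\mathcal W_{k_a}(I_a)}w^\top y .$$

By the separating hyperplane theorem, $M_i=r\,w^\top M$ for some $w\in\mathcal W_{k_a}(I_a)$.

**Step 4) Bounding the error.** Write $w^\top\tilde M^a=\sum_s\lambda_sw_{a,s}^\top\tilde M^a$ with $|\lambda_s|\le1$. Let $c_i$ have the entries $r\lambda_s$ in the coordinates $(a,s)$, and zeros elsewhere. Consider

$$y=M_i-r\sum_s\lambda_sw_{a,s}^\top M .$$

This vector lies in the row space of $M$, and $\|y\|_\infty\le1+r^2$. On $J_a$ it equals $r(w-\sum_s\lambda_sw_{a,s})^\top(M-\tilde M^a)$. Put $\theta_a=2r(r+1)\nu_{k_a}\lesssim\delta_a$. Then (6), feasibility and (7) give $X_{\theta_a}(y;J_a)\le k_a\theta_a\lesssim1/\delta_a$. By Lemma 14,

$$X_{\theta_a}(y)\lesssim\frac1{\beta_a\delta_a}=\frac Sa .$$

It remains to account for the noise in the features, which clipping can only reduce. By (6) and (7),

$$X_{\nu_{k_a}}(w_{a,s}^\top E)\lesssim1/\delta_a\le1/\varepsilon\le S/a .$$

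Altogether, the vector $(M_{ij}-c_i^\top f_j)_j$ has excess error $\lesssim S/a$ at a threshold $\lesssim\delta_a$. If $\delta_a>\varepsilon$, then $n\delta_a=S/a$, so lowering the threshold to zero preserves this bound. Thus a common threshold $\theta\lesssim\varepsilon$ works for all levels. Summing over at most $ra$ rows in each of $O(\log n)$ levels proves the second claim. $\square$

### C.2 Proof of Lemma 8

Partition $D$ into layers $P_1,P_2,\dots$ by applying Lemma 13 to the features. Define levels as in Appendix C.1, so that level $a$ has at most $da$ entries. Let $k=\lceil\varepsilon^{-2}\rceil$.

For each nonempty level $a$, choose a uniformly random subset $\mathcal B\subset[a]$ of size $k'=\min(a,k)$, and read the layers $P_b$ with $b\in\mathcal B$. This takes $O(dk\log n)$ reads in total. For $e$ in level $a$ and $b\le a$, fix a representation $\phi_e=\sum_{e'\in P_b}\lambda_{ee'}\phi_{e'}$ with $|\lambda_{ee'}|\le1$. Set

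$$\hat y_e=\frac1{k'}\sum_{b\in\mathcal B}\sum_{e'\in P_b}\lambda_{ee'}Y_{e'} .$$

Let $\zeta_e=M_e-v^\top\phi_e$ and $\zeta_e^+=(|\zeta_e|-\theta)_+$. The estimate reproduces linear functions of the features exactly, so

$$|\hat y_e-M_e|\le(d+1)\theta+\zeta_e^++\frac1{k'}\sum_{b\in\mathcal B}\sum_{e'\in P_b}\zeta_{e'}^++|\xi_e| .$$

Here $\xi_e$ is the noise term, which is $\sqrt{d/k'}$-subgaussian given $\mathcal B$.

The third term has expectation at most $X_\theta(\zeta;D)/a$. It therefore contributes at most $dX_\theta(\zeta;D)$ per level. If $a\ge k$, the expected excess of $|\xi_e|$ over $C\varepsilon\sqrt{d\log n}$ is $\lesssim1/n$. If $a<k$, the noise terms of level $a$ have expected absolute sum at most $da\sqrt{d/a}$. Over all such levels this adds up to $O(d^{3/2}/\varepsilon)$. Summing these contributions proves the lemma. $\square$

## Appendix D. Auxiliary Results

**Lemma 12 (Two classical inequalities).**

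*(a) (Burkholder, 1988, combined with Doob's inequality.) If $Z$ is a real martingale with $Z(0)=0$ and $\kappa\ge2$, then*

$$\big\|\max_t|Z(t)|\big\|_{L^\kappa}\le\kappa\,\Big\|\Big(\sum_t(\Delta Z(t))^2\Big)^{1/2}\Big\|_{L^\kappa}.$$

*(b) (A special case of Vaughan, 1997, Lemma 2.2.) Let $\|\cdot\|_{\mathbb R/\mathbb Z}$ denote the distance to the nearest integer. If $a/b$ is reduced and $|\theta-a/b|\le b^{-2}$, then*

$$\sum_{h=1}^L\min\big(L,\|h\theta\|_{\mathbb R/\mathbb Z}^{-1}\big)\le CL^2\Big(\frac1b+\frac1L+\frac b{L^2}\Big)\log(2Lb).$$

A *barycentric spanner* of a finite family of vectors is a subfamily such that every member of the family is a combination of its vectors with coefficients in $[-1,1]$.

**Lemma 13 (Layers of spanners).** *Let $d\ge1$. A nonempty finite family of vectors that spans a space of dimension at most $d$ has a barycentric spanner of size at most $d$. Moreover, it can be partitioned into nonempty layers $P_1,P_2,\dots$ of size at most $d$, such that each $P_b$ is a barycentric spanner of $P_b\cup P_{b+1}\cup\cdots$.*

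*Proof.* The first statement is from Awerbuch and Kleinberg (2008). Take a basis of maximal volume and apply Cramer's rule. If all vectors are zero, take any one of them. For the second statement, remove the spanner and repeat. $\square$

**Lemma 14 (Sampling inequality).** *Let $|D|\le n$, and let $\mathcal Y\subset\mathbb R^D$ be a fixed subspace of dimension at most $d$, where $d\ge1$. Include each index in $J$ independently with probability $\beta$. With probability at least $1-n^{-5}$, for all $y\in\mathcal Y$, $x>0$ and $\theta\ge0$,*

$$\beta\,\#\{e\in D:|y_e|\ge x\}\le2\,\#\{e\in J:|y_e|\ge x\}+Cd\log n,$$

$$\beta X_\theta(y;D)\le2X_\theta(y;J)+Cd\log(n)\,\|y\|_\infty .$$

*Proof.* For the first inequality we may take $x=1$ by scaling. The set $\{e:|y_e|\ge1\}$ is determined by the face containing $y$ in an arrangement of at most $2n$ hyperplanes in $\mathcal Y$. So there are at most $n^{O(d)}$ such sets.

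For a fixed set of size $m$, Chernoff's inequality shows that its intersection with $J$ is smaller than $\beta m/2-s$ with probability at most $e^{-s}$. A union bound with $s$ of order $d\log n$ proves the first inequality. Integrating it over $x\in(\theta,\|y\|_\infty]$ gives the second. $\square$
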